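# SEQUENTIAL OBSERVATION TIMES FOR STOCHASTIC DAMPING HAMILTONIAN SYSTEMS WITH KNOWN CONSTANT DAMPING.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position of a stationary damping Hamiltonian system in $\mathbb R^d$ may be measured $N$ times, without error, at instants chosen by the observer. We ask whether choosing each instant from the previous measurements helps to estimate the force, in integrated squared error on a cube. The damping and the noise level are known scalars. The force is a harmonic one plus an unknown gradient field in a known Hölder ball of order $s\ge1$. With instants fixed in advance, the minimax risk has order $N^{-2s/(2s+d+1)}$. With sequential instants, it has order $N^{-2s/(2s+d+2/3)}$ if $d=1$ and $N^{-2s/(2s+d+d/(d+1))}$ if $d\ge3$. For $d=2$ these two formulas coincide, and they hold with $N$ replaced by $N/(\log N\log\log N)^{1/3}$. The gain comes from waiting until the particle is slow. We also determine the rates when the duration of the experiment is limited.

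*MSC 2020:* 62G05, 62L05, 62M05, 60H10.

*Keywords:* hypoelliptic diffusion, nonparametric estimation, sequential design, minimax rate, partial observations.

## 1. INTRODUCTION.

Consider a particle whose position and velocity $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ solve

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-(cY_t+\nabla V(X_t))\,dt. \tag{1.1}$$

Here $W$ is a standard Brownian motion and $c,\sigma>0$ are known constants. The process is stationary. We want to estimate the force $F=-\nabla V$ on $D=[0,1]^d$ from measurements of the position alone.

Nonparametric estimation for such systems, with a general damping $c(x,y)$, was developed by Cattiaux, León and Prieur (2014, 2015). In the second of these papers they give up the usual regular grid. They measure the position in short bursts, at times $n,n+h_n,n+2h_n,n+3h_n$, and update their estimators recursively after each burst. The observer thus decides when to look, and accuracy is expressed through the number of measurements. The schedule, however, is fixed before the experiment starts.

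We ask what happens when the schedule is recursive too. *Can one estimate the whole force field at a better rate by computing each observation time from the data already collected?*

One might expect a negative answer. For a global loss no region of space deserves priority, and in regression over a Hölder ball a sequential design does not improve the integrated rate (Castro, Willett and Nowak (2005)). Moreover, our observer cannot act on the particle and learns nothing between two measurements. The answer is nevertheless positive in every dimension.

A *sequential design* of size $N$ and horizon $T\le+\infty$ consists of finite times $0\le t_1\le\dots\le t_N\le T$. Each $t_k$ is a measurable function of $X_{t_1},\dots,X_{t_{k-1}}$ and of a random seed independent of $Z$, and the inequalities hold for all values of these arguments. The design is *predetermined* if it depends on the seed only. For the class $\mathcal V$ of Section 2, in which $F$ has Hölder regularity $s$, set

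$$\mathcal R_{\rm seq}(N,T)=\inf_{\text{design},\,\hat F}\ \sup_{V\in\mathcal V}\ \mathbb E\int_D|\hat F(x)-F(x)|^2dx .$$

Define $\mathcal R_{\rm pre}(N,T)$ in the same way with predetermined designs. Throughout the paper,

$$p=2s+d.$$

Here is an informal description of the mechanism. To resolve the force at length $\delta$, one has to watch the particle during a total time $\delta^{-p}$. The interval between two measurements counts fully only if the particle moves by less than $\delta$. At speed $r\ge\delta^{1/3}$, a measurement is therefore worth a time $\delta/r$, so slow particles are more informative. But the speed is below $r$ only during a fraction $r^d$ of the time, and finding these moments uses measurements too. The number needed per unit of time turns out to be of order

$$G(r)=\begin{cases}1/r,& d=1,\\ \ell_r\log\ell_r\ \text{ with }\ \ell_r=e+\log(1/r),& d=2,\\ 1,& d\ge3,\end{cases}\qquad 0<r\le1. \tag{1.2}$$

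Searching and watching cost the same at the speed $r_\delta$ defined, for $\delta\le1/e$, by

$$r_\delta^{\,d+1}=\delta\,G(r_\delta). \tag{1.3}$$

Section 2 collects the properties of the model. Section 3 proves the lower bounds, for an observer who is also given the velocities. Section 4 builds a design and an estimator from positions only. Section 5 discusses the horizon and earlier work.

The main result is the following. Put

$$\delta_N=\begin{cases}N^{-1/(p+2/3)},& d=1,\\[2pt] \big(N/(\log N\log\log N)^{1/3}\big)^{-1/(p+2/3)},& d=2,\\[2pt] N^{-1/(p+d/(d+1))},& d\ge3.\end{cases}$$

**Theorem 1.1.** *Assume Hypothesis $\mathcal H$ of Section 2. For all large enough $N$ and $T$, including $T=+\infty$,*

$$\mathcal R_{\rm seq}(N,T)\asymp T^{-2s/p}+(N^dT)^{-2s/((d+1)p+d)}+\delta_N^{2s}, \tag{1.4}$$

$$\mathcal R_{\rm pre}(N,T)\asymp T^{-2s/p}+N^{-2s/(p+1)}. \tag{1.5}$$

*The implied constants depend only on $d,s,L,c,\sigma$. In particular, if $T\ge N$, then $\mathcal R_{\rm seq}(N,T)\asymp\delta_N^{2s}$, which is smaller than $\mathcal R_{\rm pre}(N,+\infty)$ by a power of $N$.*

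## 2. THE MODEL AND ITS PROPERTIES.

Let $k$ be the largest integer strictly below $s$. We write $\|f\|_s\le L$ if the partial derivatives of $f$ of order at most $k$ are bounded by $L$ on $\mathbb R^d$, and those of order $k$ are $(s-k)$-Hölder with constant $L$.

**Hypothesis $\mathcal H$:**

(i) the numbers $c,\sigma,L>0$ and $s\ge1$ are known;

(ii) $V$ belongs to $\mathcal V=\{|x|^2/2+U(x):\ \|\nabla U\|_s\le L\}$;

(iii) the process is in the stationary regime.

This hypothesis is in force from now on. The letter $C$ denotes positive constants which depend only on $d,s,L,c,\sigma$ and may change between occurrences. We write $P_t$ for the semigroup, $(\mathcal F_t)$ for the filtration (seed included), and $\mathbb P_z,\mathbb E_z$ when the process starts from $z=(x,y)$.

The invariant law $\mu$ has density proportional to $\exp(-\frac{2c}{\sigma^2}(V(x)+|y|^2/2))$. Under $\mu$, the velocity is a Gaussian vector independent of the position. Uniformly over $\mathcal V$, each moment of $\mu$ is bounded and the density of the position is bounded below on $D$. The stationary process is reversible up to the sign of the velocity: given $Z_t=(x,y)$, the process $(X_{t-u},-Y_{t-u})_{0\le u\le t}$ has law $\mathbb P_{(x,-y)}$. See Lelièvre, Rousset and Stoltz (2010), Chapter 2, for these classical facts.

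Let $\bar z_t=(\bar x_t,\bar y_t)$ solve (1.1) without noise from $z$, and let $W_t^*=\sup_{u\le t}|W_u|$. The drift is Lipschitz, so Gronwall's lemma gives

$$|Z_t-\bar z_t|\le CW_t^*,\qquad|\bar z_t-z|\le Ct(1+|z|),\qquad t\le1. \tag{2.1}$$

Summing over unit intervals, we get for every $a\ge1$ and $u\ge0$

$$\mathbb E\sup_{t\le u}|Z_t|^a\le C_a(1+u). \tag{2.2}$$

We use the following special case of Theorem 1.1 in Delarue and Menozzi (2010).

**Proposition 2.1.** *For every $t_*>0$ there is $C_*$ such that, for all $V\in\mathcal V$, $0<t\le t_*$ and $z$, the density of $P_t(z,\cdot)$ at $(x',y')$ lies between the two quantities*

$$C_*^{\mp1}\,t^{-2d}\exp\Big(-C_*^{\pm1}\Big(\frac{|x'-\bar x_t|^2}{t^3}+\frac{|y'-\bar y_t|^2}{t}\Big)\Big).$$

Equation (1.1) is a stable linear system with a bounded additional drift. Variation of constants gives $\mathbb E_z|Z_{t_*}|\le|z|/2+C$ for some fixed $t_*$. Proposition 2.1 gives a minorization of $P_{t_*}$ on every ball. Both bounds are uniform over $\mathcal V$, so the quantitative Harris theorem of Hairer and Mattingly (2011) yields

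$$\|P_t(z,\cdot)-\mu\|_{TV}\le C(1+|z|)e^{-t/C}. \tag{2.3}$$

For $0<r\le1$ define

$$K(t,z)=\mathbb P_z(|Y_t|\le2r),\qquad\mathcal O_r=\{(x,y):|x|\le4\sqrt d,\ |y|\le r\}.$$

**Lemma 2.2.**

(a) *For all $t>0$ and $z$, $K(t,z)\le Cr^d(t\wedge1)^{-d/2}$.*

(b) *For $z\in\mathcal O_r$ and $t\le r^2$, $K(t,z)\ge1/C$.*

(c) *Let $d=2$, $r\le1/2$, $|z|\le r^{-1/2}$ and $\varrho=|y|^2+r^2$. Then*

$$K(t,z)\ge\frac{r^2}{Ct}e^{-C\varrho/t}\quad(0<t\le2r),\qquad K(t,z)\le\frac{Cr^2}{t}e^{-\varrho/(Ct)}\quad(r^2\le t\le2r).$$

*Proof.* Integrate Proposition 2.1 in $x'$. For $t\le1$, the density of $Y_t$ lies between $C^{\mp1}t^{-d/2}\exp(-C^{\pm1}|y'-\bar y_t|^2/t)$. This gives (a) for $t\le1$, and the Markov property extends it to $t>1$.

In cases (b) and (c), (2.1) gives $|\bar y_t-y|\le C\sqrt t$, so $\bar y_t$ may be replaced by $y$ in these bounds. Integrate over $|y'-y|\le\sqrt t$ for (b), and over $|y'|\le2r$ for (c). □

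We end with a convenient form of the rate (1.4). Both $r_\delta$ and $\delta/r_\delta=r_\delta^d/G(r_\delta)$ increase with $\delta$, and $\delta^{1/3}\le r_\delta\le\delta^{1/(d+2)}$ for small $\delta$. Set

$$\mathcal I(\delta)=\max_{r_\delta\le r\le1}\min\Big(Tr^d,\frac{N\delta}{r}\Big)=\min\Big(T,\ \big(T(N\delta)^d\big)^{1/(d+1)},\ \frac{N\delta}{r_\delta}\Big). \tag{2.4}$$

This function is continuous and nondecreasing. For large $N,T$, let $\delta_*$ solve $\delta^p\mathcal I(\delta)=1$. It is the largest of the three roots obtained from the three terms on the right of (2.4). The third root has order $\delta_N$. Hence **the right side of (1.4) has order $\delta_*^{2s}$.**

## 3. LOWER BOUNDS IN THE STATIONARY REGIME: COMPLETE OBSERVATION CASE.

In this section the observer receives $Z_{t_k}$ instead of $X_{t_k}$, and may use it to choose the following times. The observer also receives $Z_{t_0}$, with $t_0=0$. This can only decrease the minimax risks. We write $h_k=t_{k+1}-t_k$.

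### 3.1. Information carried by one observation.

Fix a nonzero $\psi_0\in C_c^\infty((0,1)^d)$ and put $\psi=\partial_1^3\psi_0$ and $\phi=\nabla\psi$. For small $\delta$, let $x_1,\dots,x_n$ be the points of $\delta\mathbb Z^d$ such that $x_j+[0,\delta]^d\subset D$. Thus $n\asymp\delta^{-d}$. The fields $\phi_j=\phi((\cdot-x_j)/\delta)$ have disjoint supports. Define

$$V_\theta(x)=\frac{|x|^2}2-\sigma\delta\sum_j\theta_j\,\psi\Big(\frac{x-x_j}\delta\Big),\qquad F_\theta(x)=-x+\sigma\sum_j\theta_j\phi_j(x),$$

for $\theta\in[-\varepsilon,\varepsilon]^n$, with $\varepsilon=\varepsilon_0\delta^s$. We fix $\varepsilon_0\le1$ small enough that all $V_\theta$ lie in $\mathcal V$. Note that $\varepsilon\le\delta$.

Let $J_\theta(h,z)$ be the trace of the Fisher information matrix of the family $\theta\mapsto P_h^\theta(z,\cdot)$. Put $H=\lceil\log^2(1/\delta)\rceil$.

**Lemma 3.1.** *For all $\theta$, $z$, $h\le H$ and $r\in[\delta^{1/3},1]$,*

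$$J_\theta(h,z)\le C\,\frac\delta r+C\,(h\wedge r^2)\,\mathbf 1_{\mathcal O_r}(z), \tag{3.1}$$

$$\int J_\theta(h,z)\,\mu_\theta(dz)\le C\delta. \tag{3.2}$$

*Proof.* In the first four steps $0<h\le h_0$, where $h_0\le1$ is a small constant. Expectations refer to the linear system $\theta=0$ started from $z$.

*First step: reduction to the linear system.*

Let $M_j=\int_0^h\phi_j(X_t)\cdot dW_t$, $M=(M_j)_j$ and $S=\mathbb E(M\mid Z_h)$. Since the supports are disjoint, the $M_j$ are orthogonal martingales and $\sum_j\langle M_j\rangle\le C$. The Burkholder–Davis–Gundy inequality, whose constants do not depend on $n$, bounds each moment of $|M|$.

The Girsanov density is $\Lambda=\exp\sum_j(\theta_jM_j-\theta_j^2\langle M_j\rangle/2)$. As $|\sum_j\theta_j\phi_j|\le C\varepsilon$, we have $\|\Lambda-1\|_{\mathbb L^a}\le C_a\varepsilon$ for all finite $a$. Moreover $\nabla_\theta\Lambda=\Lambda M^\theta$ with $|M^\theta-M|\le C\varepsilon$.

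The likelihood ratio of $Z_h$ is $\mathcal L=\mathbb E(\Lambda\mid Z_h)$, and $J_\theta(h,z)=\mathbb E(|\nabla_\theta\mathcal L|^2/\mathcal L)$. The previous bounds give $\|\nabla_\theta\mathcal L-S\|_{\mathbb L^2}\le C\varepsilon$. So the event $\{\mathcal L\ge1/2\}$ contributes at most $4\mathbb E|S|^2+C\varepsilon^2$.

By the Cauchy–Schwarz inequality, $|\nabla_\theta\mathcal L|^2/\mathcal L\le\mathbb E(\Lambda|M^\theta|^2\mid Z_h)$, which is bounded in $\mathbb L^2$. Also $\mathbb P(\mathcal L<1/2)\le16\,\mathbb E|\Lambda-1|^4\le C\varepsilon^4$. So the event $\{\mathcal L<1/2\}$ contributes at most $C\varepsilon^2$, and

$$J_\theta(h,z)\le4\,\mathbb E|S|^2+C\delta^2. \tag{3.3}$$

*Second step: a formula for $S$.*

Let $g$ solve $g''+cg'+g=0$ on $\mathbb R$, with $g(0)=0$ and $g'(0)=1$. Then

$$X_t=\bar x_t+\sigma\int_0^tg(t-u)\,dW_u,\qquad\bar x_t=(g'+cg)(t)\,x+g(t)\,y.$$

Let $\mathcal E$ be the space of solutions of $e''-ce'+e=0$. It contains every $g(t-\cdot)$ and is spanned by $g(h-\cdot)$ and $g'(h-\cdot)$. Take a basis $e_1,e_2$ of $\mathcal E$ which is orthonormal in $\mathbb L^2[0,h]$, and put $\xi_i=\int_0^he_i\,dW$. Then $\xi=(\xi_1,\xi_2)$ is a standard Gaussian vector of $\mathbb R^{2d}$ which generates the same $\sigma$-field as $Z_h$.

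Given $\xi$, the law of $X_t$ is $\mathcal N(m_t,v_t\,Id)$, where

$$m_t=\bar x_t+\sum_ib_i(t)\xi_i,\qquad b_i(t)=\sigma\int_0^tg(t-u)e_i(u)\,du,$$

and $\sqrt{v_t}$ is the distance in $\mathbb L^2[0,h]$ from $\sigma g(t-\cdot)\mathbf 1_{[0,t]}$ to $\mathcal E$.

Let $\phi_j^v$ be the convolution of $\phi_j$ with $\mathcal N(0,v\,Id)$. For a test function $f$, integration by parts on Wiener space and conditioning on $\xi$ give

$$\mathbb E(f(\xi)M_j)=\sum_i\mathbb E\Big(\nabla_{\xi_i}f(\xi)\cdot\int_0^he_i(t)\,\phi_j^{v_t}(m_t)\,dt\Big).$$

Integrating by parts in $\xi$, we obtain

$$S_j=\int_0^h\Big(\zeta_t\cdot\phi_j^{v_t}(m_t)-\chi_t\operatorname{div}\phi_j^{v_t}(m_t)\Big)dt,\qquad\zeta_t=\sum_ie_i(t)\xi_i,\quad\chi_t=\sum_ie_i(t)b_i(t). \tag{3.4}$$

Write $\underline t=t\wedge(h-t)$. We claim that, on $[0,h]$,

$$|e_i|\le Ch^{-1/2},\qquad v_t\ge\underline t^3/C,\qquad|\chi_t|\le Ch^{-1/2}\sqrt{v_t}. \tag{3.5}$$

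Rescaling time by a factor $l$ turns $\mathcal E$ into the solution space $\mathcal E_l$ of $e''-cle'+l^2e=0$, which depends continuously on $l\in[0,1]$. The uniform norm and the $\mathbb L^2$ norm on $[0,1]$ are therefore equivalent on $\mathcal E_l$, uniformly in $l$. Taking $l=h$ gives the first bound.

For the second, restrict the distance to $[t-\underline t,t+\underline t]$ and take $l=\underline t$. Then $v_t/(\sigma^2l^3)$ is at least the squared distance in $\mathbb L^2[-1,1]$ from $u\mapsto l^{-1}g(-lu)\mathbf 1_{u<0}$ to $\mathcal E_l$. This distance extends continuously to $l\in[0,1]$. It never vanishes, because the function has a corner at $0$.

For the third, the definition gives $|\chi_t|\le Ct^2/h$. Since $g(t-\cdot)\in\mathcal E$,

$$\sum_ie_i(t)\int_0^hg(t-u)e_i(u)\,du=g(0)=0.$$

Thus $\int_0^t$ may be replaced by $-\int_t^h$ in $\chi_t$, and $|\chi_t|\le C(h-t)^2/h$ as well. Hence $|\chi_t|\le C\underline t^2/h\le Ch^{-1/2}\underline t^{3/2}$, and (3.5) is proved.

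*Third step: proof of (3.1) for $h\le h_0$.*

For all $v\ge0$ and $x'\in\mathbb R^d$,

$$|\phi_j^v(x')|+\sqrt v\,|\nabla\phi_j^v(x')|\le\frac{C}{1+v/\delta^2}\Big(1+\frac{|x'-x_j|}\delta\Big)^{-d-2}. \tag{3.6}$$

To check this, scale to $\delta=1$ and $x_j=0$. For $v\le1$ it follows from the compact support of $\phi$. For $v>1$, the components of $\phi$ are fourth derivatives of $\psi_0$. Moving these derivatives to the Gaussian kernel gives the bound $Cv^{-(d+4)/2}(1+|x'|/\sqrt v)^{-d-2}$, which implies (3.6).

Insert (3.5) and (3.6) in (3.4), square, and sum over $j$. For each $j$, one of $|m_t-x_j|$ and $|m_{t'}-x_j|$ is at least $|m_t-m_{t'}|/2$. With $w(t)=(1+\underline t^3/\delta^2)^{-1}$, this gives

$$|S|^2\le\frac{C(1+|\xi|)^2}h\int_0^h\!\!\int_0^h\frac{w(t)\,w(t')}{(1+|m_t-m_{t'}|/\delta)^{2}}\,dt\,dt'. \tag{3.7}$$

Since $\int_0^hw\le C(h\wedge\delta^{2/3})$, we have in particular

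$$|S|^2\le C(1+|\xi|)^2\,\frac{(h\wedge\delta^{2/3})^2}h\le C(1+|\xi|)^2\frac\delta{\sqrt h}. \tag{3.8}$$

If $z\in\mathcal O_r$, the first inequality in (3.8) gives $\mathbb E|S|^2\le C(h\wedge r^2)$. For $z\notin\mathcal O_r$ there are two cases.

Suppose first that $|x|\le\max(4\sqrt d,|y|)$. Then $|y|>r$. As $|b_i'|\le C\sqrt h$, for $h_0$ small enough we have

$$|m_t'-y|\le|y|/4+C_1\sqrt h\,(1+|\xi|).$$

If the last term is at most $|y|/4$, then $|m_t-m_{t'}|\ge|y||t-t'|/2$, and (3.7) gives $|S|^2\le C(1+|\xi|)^2\delta/|y|$. Otherwise $h^{-1/2}\le4C_1(1+|\xi|)/|y|$, and (3.8) gives $|S|^2\le C(1+|\xi|)^3\delta/|y|$. Therefore $\mathbb E|S|^2\le C\delta/|y|\le C\delta/r$.

Suppose next that $|x|>\max(4\sqrt d,|y|)$. For $h_0$ small enough, $|\bar x_t|\ge|x|/2\ge2\sqrt d$. Chebyshev's inequality gives $\mathbb P(X_t\in D)\le Ct^3$, hence $\mathbb E|S|^2\le\mathbb E|M|^2\le Ch^4$. Together with (3.8),

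$$\mathbb E|S|^2\le C\min(h^4,\delta^{4/3}/h)\le C\delta^{16/15}.$$

In view of (3.3), this proves (3.1).

*Fourth step: proof of (3.2) for $h\le h_0$.*

Apply (3.1) with $r=\max(\delta^{1/3},\min(1,|y|/2))$. It gives $J_\theta(h,z)\le C\delta(1+1/|y|)$, which proves (3.2) when $d\ge2$.

Let $d=1$. Denote by $S(u)$ the expression (3.4) with $x_j$ replaced by $u\in\mathbb R$. Its Fourier transform is

$$\int e^{i\omega u}S(u)\,du=\delta\,\hat\phi(\delta\omega)\int_0^h(\zeta_t-i\omega\chi_t)\,e^{-v_t\omega^2/2}\,e^{i\omega m_t}\,dt,$$

where $\hat\phi(\omega)=\int e^{-i\omega u}\phi(u)du$. By (3.5), the factor multiplying $e^{i\omega m_t}$ in the integral is bounded by $Ch^{-1/2}(1+|\xi|)$. The initial velocity enters only through the term $g(t)y$ of $m_t$, and $g'\ge1/2$ on $[0,h_0]$.

Now let $z$ have law $\mu_\theta$, so that $y$ is Gaussian and independent of $(x,\xi)$. Averaging first over $y$, the mean square of the time integral is at most

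$$\frac Ch\int_0^h\!\!\int_0^he^{-\omega^2(t-t')^2/C}\,dt\,dt'\le\frac C{|\omega|}.$$

The Sobolev inequality on each $[x_j,x_j+\delta]$ gives $\sum_jS(x_j)^2\le C\delta^{-1}\int(S^2+\delta^2S'^2)\,du$. By Plancherel's formula, the mean of this quantity is at most

$$C\delta\int(1+\delta^2\omega^2)\,|\hat\phi(\delta\omega)|^2\,\frac{d\omega}{|\omega|}\le C\delta,$$

because $\hat\phi(0)=0$. With (3.3), this proves (3.2).

*Fifth step: long gaps.*

For $h\in[h_0/2,h_0]$, (3.3) and (3.8) give $J_\theta(h,z)\le C\delta^{4/3}$ for all $z$. If $h_0<h\le H$, divide $[0,h]$ into at most $CH$ intervals with lengths in $[h_0/2,h_0]$. Revealing the intermediate states increases the information, and information adds along a Markov chain. Hence $J_\theta(h,z)\le CH\delta^{4/3}\le C\delta$, which implies both claims. □

### 3.2. Time spent watching a slow particle.

By (3.1), it remains to bound

$$\Sigma=\mathbb E\sum_{k<N}(h_k\wedge r^2)\,\mathbf 1_{\mathcal O_r}(Z_{t_k})$$

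over all designs. This is where the cost $G$ appears.

**Lemma 3.2.** *For every $V\in\mathcal V$, every sequential design and every $r\le1$, one has $\Sigma\le CTr^d$. Moreover, let $a>0$. If $r$ is small enough and $t_N\le r^{-a}$, then*

$$\Sigma\le C_a\big(1+Nr^d/G(r)\big).$$

*Proof.* By Lemma 2.2(b),

$$(h\wedge r^2)\,\mathbf 1_{\mathcal O_r}(z)\le C\int_0^{h\wedge r^2}K(t,z)\,dt. \tag{3.9}$$

The $t_k$ are stopping times and $h_k$ is $\mathcal F_{t_k}$-measurable. The strong Markov property gives $\Sigma\le C\,\mathbb E\int_0^T\mathbf 1_{|Y_t|\le2r}\,dt\le CTr^d$.

For the second bound we use a verification argument of the kind familiar in dynamic programming. Let $\nu$ be a measure on $[r^2,1]$ with finite mass $|\nu|$, and put

$$\Phi(z)=\int\nu(du)\int_0^uK(t,z)\,dt\ \in[0,|\nu|].$$

The semigroup property gives $P_h\Phi-\Phi=A-B$, where

$$A(h,z)=\int\nu(du)\int_{u\vee h}^{u+h}K(t,z)\,dt,\qquad B(h,z)=\int\nu(du)\int_0^{u\wedge h}K(t,z)\,dt.$$

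Write $\bar A=\mathbb E\sum_{k<N}A(h_k,Z_{t_k})$ and define $\bar B$ likewise. Telescoping gives $\bar B\le|\nu|+\bar A$, while (3.9) gives $\Sigma\le C\bar B/|\nu|$. It is thus enough to choose $\nu$ so that

$$\bar A\le\tfrac12\bar B+C_aN|\nu|\,r^d/G(r). \tag{3.10}$$

With $h'=h\wedge1$, Lemma 2.2(a) shows that

$$A(h,z)\le Cr^d\int\frac{u\wedge h'}{(u\vee h')^{d/2}}\,\nu(du). \tag{3.11}$$

*First case: $d\ne2$.*

Take $\nu(du)=u^{d/2-2}du$ on $[r^2,1]$. Then $|\nu|\asymp G(r)$, and the integral in (3.11) is at most $2/d+1$. This proves (3.10).

*Second case: $d=2$.*

Put $\lambda=\log(1/r)$ and take $\nu(du)=\log(r/u)\,du/u$ on $[r^2,r]$. Then $|\nu|=\lambda^2/2$, so $|\nu|/G(r)\asymp\lambda/\log\lambda$.

For $h>0$ let $\lambda_h=\min(\lambda,\log_+(r/h))$. We have $\nu([h,\infty))=\lambda_h^2/2$, and $\log(r/u)\le\lambda_h+|\log(u/h')|$ on $[r^2,r]$. Hence (3.11) gives

$$A(h,z)\le Cr^2(1+\lambda_h). \tag{3.12}$$

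We claim that, for small $r$,

$$A(h,z)\le\tfrac12B(h,z)+Cr^2\lambda/\log\lambda\qquad\text{whenever }|z|\le r^{-1/2}. \tag{3.13}$$

If $\lambda_h\le\sqrt\lambda$, this follows from (3.12). Otherwise $h<r$, and the two bounds of Lemma 2.2(c) give

$$A(h,z)\le Cr^2\lambda\int_0^\infty\frac{u\wedge h}{u\vee h}\,e^{-\varrho/(C(u\vee h))}\,\frac{du}u\le Cr^2\lambda\,\frac h\varrho,$$

$$B(h,z)\ge\frac{\lambda_h^2}2\int_{h/2}^hK(t,z)\,dt\ge C^{-1}r^2\lambda_h^2\,e^{-C_2\varrho/h}.$$

If $C_2\varrho/h\ge\frac14\log\lambda$, the bound on $A$ proves (3.13). If not, the bound on $B$ gives $B\ge C^{-1}r^2\lambda_h\lambda^{1/4}$. By (3.12), this exceeds $2A$ for small $r$, and (3.13) holds again.

Finally, (2.2) with a high enough moment and $t_N\le r^{-a}$ give $\mathbb P(|Z_{t_k}|>r^{-1/2})\le C_ar$. By (3.12), these events contribute at most $C_aNr^3\lambda$ to $\bar A$. This proves (3.10). □

### 3.3. The lower bounds.

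**Theorem 3.3.** *Assume $\mathcal H$ and let $N,T$ be large enough. Even under complete observation,*

$$\mathcal R_{\rm seq}(N,T)\ge\delta_*^{2s}/C,\qquad\mathcal R_{\rm pre}(N,T)\ge\big(T^{-2s/p}+N^{-2s/(p+1)}\big)/C.$$

*Proof.* The forces are uniformly bounded on $D$. After projecting the values of $\hat F$ on a ball, we may assume that the loss is bounded by $C$.

*First step: from information to risk.*

Consider data which are a function of the seed and of the path on a bounded time interval. Their likelihood ratio with respect to $\theta=0$ is a conditional expectation of the Girsanov density times $d\mu_\theta/d\mu_0(Z_0)$. It is positive and smooth in $\theta$. Let $\mathbf J(\theta)$ be the trace of its Fisher information.

Give the $\theta_j$ independent priors with density $\varepsilon^{-1}\cos^2(\pi\theta_j/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$. The van Trees inequality (Gill and Levit (1995)) states that every estimator $\hat\theta$ has Bayes risk

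$$\mathbb E|\hat\theta-\theta|^2\ge\frac{n^2}{\sup_\theta\mathbf J(\theta)+\pi^2n/\varepsilon^2}.$$

Orthogonal projection of $\hat F(x)+x$ on the $\phi_j$ gives an estimator $\hat\theta$ with $\int_D|\hat F-F_\theta|^2\ge\delta^d|\hat\theta-\theta|^2/C$. Since $n/\varepsilon^2\asymp\delta^{-p}$, the maximal risk is at least $\delta^{2s}/C$ as soon as

$$\sup_\theta\mathbf J(\theta)\le C\delta^{-p}. \tag{3.14}$$

The explicit form of $\mu_\theta$ shows that $Z_0$ contributes at most $C\delta^2$ to $\mathbf J$. For finite $T$, the whole path on $[0,T]$ therefore has

$$\mathbf J(\theta)\le C\delta^2+\mathbb E\int_0^T\sum_j|\phi_j(X_t)|^2dt\le CT.$$

Taking $\delta=T^{-1/p}$ gives the lower bound $T^{-2s/p}/C$ for all designs.

*Second step: removing very long gaps.*

Suppose that $N\le\delta^{-p-1}$. Given a design, apply the same rule to the observed values, but wait $h_k\wedge H$ whenever the rule prescribes $h_k$. The new design ends before $\min(T,NH)$, and it is predetermined if the old one is.

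Couple the two sequences of observations step by step. By (2.3), and by (2.2) applied to the new design, their laws differ in total variation by at most

$$CN(1+NH)e^{-H/C}=o(\delta^{2s}).$$

As the loss is bounded, we may assume that $h_k\le H$ for all $k$. The successive increments of the score are martingale differences, so

$$\mathbf J(\theta)\le C\delta^2+\mathbb E_\theta\sum_{k<N}J_\theta(h_k,Z_{t_k}). \tag{3.15}$$

*Third step: conclusion.*

For a predetermined design take $\delta=N^{-1/(p+1)}$. Given the seed, each $Z_{t_k}$ has law $\mu_\theta$. So (3.2) and (3.15) give $\mathbf J\le CN\delta=C\delta^{-p}$, as required.

For a sequential design take $\delta=\delta_*$ and $r_0=(N\delta/T)^{1/(d+1)}$. If $r_0\ge1$, then $\mathcal I(\delta)=T$ and the first step concludes.

Otherwise put $r=\max(r_0,r_\delta)$. By (2.4), $N\delta/r=\mathcal I(\delta)=\delta^{-p}$. In particular $N\le\delta^{-p-1}$, and the second step applies. From (3.1) and (3.15),

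$$\mathbf J(\theta)\le C(N\delta/r+\Sigma).$$

If $r=r_0$, Lemma 3.2 gives $\Sigma\le CTr^d=CN\delta/r$. If $r=r_\delta$, then $t_N\le NH\le r^{-(p+2)(d+2)}$, and Lemma 3.2 with (1.3) gives $\Sigma\le C(1+N\delta/r)$. In both cases (3.14) holds. □

## 4. ESTIMATION OF THE FORCE IN THE STATIONARY REGIME: PARTIAL OBSERVATION CASE.

We return to measurements of the position only.

**Theorem 4.1.** *Assume $\mathcal H$. For every small enough $\delta$ and every $r\in[r_\delta,1]$, there are a sequential design of size at most $C\delta^{-p-1}r$ and horizon at most $C\delta^{-p}r^{-d}$, and an estimator $\hat F$, such that*

$$\sup_{V\in\mathcal V}\ \sup_{x\in D}\ \mathbb E|\hat F(x)-F(x)|^2\le C\delta^{2s}.$$

*For $r=1$ the design can be taken predetermined.*

Decreasing $\delta$ by a factor at most $2$, we assume that $1/\delta$ is an integer. Partition $D$ into *cubes* $Q$ of side $\delta$, and each cube into *cells* $q$ of side $\kappa\delta$. The constant $\kappa$, the inverse of an integer, is fixed below. Put $h=1/\lceil r/(\kappa\delta)\rceil$. Since $r^3\ge\delta$,

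$$\frac{\kappa\delta}{2r}\le h\le\frac{\kappa\delta}r\le\kappa r^2,\qquad h^{3/2}\le hr\le\kappa\delta. \tag{4.1}$$

### 4.1. Mean acceleration over one step.

Define $a_V(z)=h^{-1}\mathbb E_z^V(Y_h-y)$. Replacing $a_V$ by the drift would create a bias which is too large when $s$ is large. We keep the exact function and use the following stability property.

**Lemma 4.2.** *There is $C_0$, independent of $\kappa$, with the following property. Let $V,V'\in\mathcal V$ have forces $F,F'$, and put $f=F'-F$. If $x,x_0$ belong to the same cell $q\subset Q$ and $|y|\le2r$, then*

$$|a_{V'}(x,y)-a_V(x,y)-f(x_0)|\le C_0\kappa\,\Big(\sup_Q|f|+\delta^s\Big).$$

*Proof.* The constants in this proof do not depend on $\kappa$. Put $\mathcal A=\sup_Q|f|+\delta^s$.

The Taylor polynomial of $f$ at $x_0$ approximates $f(x')$ within $C|x'-x_0|^s$, so it is bounded by $C\mathcal A$ on $Q$. By equivalence of norms on polynomials, its coefficients in the variable $(x'-x_0)/\delta$ are bounded by $C\mathcal A$. Consequently, for all $x'\in\mathbb R^d$,

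$$|f(x')-f(x_0)|\le C\mathcal A\,(u+u^s),\qquad u=|x'-x_0|/\delta.$$

Let $Z$ and $Z'$ solve (1.1) with potentials $V$ and $V'$, from $(x,y)$ and with the same Brownian motion. By (2.1) and (4.1), $|X_t-x_0|\le C\kappa\delta(1+W_h^*/\sqrt h)$ for $t\le h$. As $s\ge1$, it follows that

$$\mathbb E\sup_{t\le h}|f(X_t)-f(x_0)|\le C\kappa\mathcal A.$$

Next,

$$\frac d{dt}(Y_t'-Y_t)=f(X_t)+F'(X_t')-F'(X_t)-c(Y_t'-Y_t).$$

Gronwall's lemma gives $\sup_{t\le h}|Z_t'-Z_t|\le Ch\sup_{t\le h}|f(X_t)|$. Average the last display over $[0,h]$, take expectations and use $h\le\kappa$. □

From now on $\kappa$ is fixed so that $C_0\kappa\le1/2$.

### 4.2. The design.

Keep $H=\lceil\log^2(1/\delta)\rceil$. Let $n_0$ be the smallest multiple of $H$ which is at least $\delta^{-p}r^{-d}$, and let $\mathcal G=h\mathbb N\cap[1,n_0+1]$.

A *visit* at $t\in\mathcal G$ consists of two measurements, at $t-\eta$ and $t$, where $\eta=h^3\delta^{2s}/n_0$. It provides

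$$\tilde Z_t=(X_t,\tilde Y_t),\qquad\tilde Y_t=(X_t-X_{t-\eta})/\eta.$$

By (2.1), $\mathbb E|\tilde Y_t-Y_t|^2\le C\eta$. So $\Delta=\max_{t\in\mathcal G}|\tilde Y_t-Y_t|$ satisfies

$$\mathbb E\Delta^2\le Ch^2\delta^{2s},\qquad\mathbb P(\Delta>r)\le Ch\delta^{2s}. \tag{4.2}$$

As in the walk on spheres of Muller (1956), the steps are long when the target is far. Let $\rho(z)=|y|+\operatorname{dist}(x,D)$. Put $\rho_i=2^ir$ for $0\le i\le I$, where $I$ is the largest index with $\rho_I\le1$. Define

$$\gamma_i=\begin{cases}2^{i/2},& d=1,\\ \log\ell_r,& d=2,\\ \rho_i^{-1/2},& d\ge3,\end{cases}\qquad\Theta_i=\frac{\alpha\rho_i^2}{\gamma_i},$$

where $\alpha\le1$ is a constant fixed below. In each of the three cases,

$$\gamma_i\ge1,\qquad\sum_{i\le I}e^{-\gamma_i}\le C,\qquad\sum_{i\le I}\rho_i^{d-2}\gamma_i\le CG(r). \tag{4.3}$$

The first visit is at time $1$. After a visit at $t<n_0+1$, the next one is chosen as follows.

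- If $\rho(\tilde Z_t)<4r$, it is at $t+h$.
- Otherwise, the *level* of the visit is the largest $i\le I$ with $\rho(\tilde Z_t)\ge4\rho_i$. The next visit is at $t+h\max(1,\lfloor\Theta_i/h\rfloor)$, or at the next integer if that comes first.

All integers of $\mathcal G$ are thus visited. A visit at $t<n_0+1$ is a *hit* of the cell $q$ if $X_t\in q$ and $|\tilde Y_t|\le2r$. A hit is always followed by a visit at $t+h$.

**Lemma 4.3.** *One can choose constants $\alpha,c_0,C_3>0$ so that the following holds for small $\delta$, with probability at least $1-C\delta^{2s}$. There are at most $C_3\delta^{-p-1}r$ visits, and every cell has at least $m=\lfloor c_0\delta^{-2s}/(2h)\rfloor$ hits.*

*Proof.*

*First step: times which cannot be missed.*

Call $t\in\mathcal G$, $t<n_0+1$, *good for $q$* if $X_t\in q$, $|Y_t|\le r$, and

$$\sup_{t-\Theta_i\le u\le t}\rho(Z_u)\le2\rho_i\qquad\text{for all }i\le I. \tag{4.4}$$

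This property concerns the path only, not the design.

On $\{\Delta\le r\}$, every good time is visited and is therefore a hit. Indeed, suppose that a good $t$ is not visited, and let $u$ be the last visit before it. The step from $u$ exceeds $t-u\ge h$, so this visit has a level $i$ with $t-u<\Theta_i$. Then (4.4) gives $\rho(\tilde Z_u)\le2\rho_i+r<4\rho_i$, a contradiction.

Condition on $Z_t=(x,y)$ with $x\in q$ and $|y|\le r$. By time reversal and (2.1), $\rho(Z_{t-u})\le r+C(u+W_u^*)$ for $u\le1$, for some Brownian motion $W$. For small $\alpha$, the conditional probability that (4.4) fails is thus at most

$$\sum_i\mathbb P\big(W^*_{\Theta_i}>\rho_i/C\big)\le C\sum_ie^{-\gamma_i/(C\alpha)},$$

with $C$ independent of $\alpha$. By (4.3) we can fix $\alpha$ so that this is at most $1/2$. Hence, for some constant $c_0>0$,

$$\mathbb P(t\text{ is good for }q)\ge\tfrac12\,\mu(q\times\{|y|\le r\})\ge c_0\,\delta^dr^d. \tag{4.5}$$

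*Second step: mean number of visits in $[k,k+1)$, for an integer $k$.*

By (4.2), the visits with $|\tilde Y_t-Y_t|>r$ contribute at most $C$. Consider the others.

Those with $\rho(\tilde Z_t)<4r$ have $|Y_t|\le5r$, so they contribute at most $Cr^d/h$.

The visits of level $i$ in $[k,k+1)$ are at least $\Theta_i/2$ apart. If $i<I$, such a visit has $\rho(Z_t)\le9\rho_i$. By (2.1), with probability at least $1/2$ given $\mathcal F_t$, the speed then stays below $C\rho_i$ on $[t,t+\Theta_i/2]$. The mean number of these visits is therefore at most

$$\frac4{\Theta_i}\,\mathbb E\int_k^{k+2}\mathbf 1_{|Y_u|\le C\rho_i}\,du\le C\rho_i^{d-2}\gamma_i.$$

The same bound holds for $i=I$, since there are at most $1+2/\Theta_I$ such visits and $\rho_I>1/2$.

Since $r\ge r_\delta$, we have $1\le G(r)\le r^{d+1}/\delta\le r^d/h$. Using (4.3), we conclude that

$$\mathbb E(\text{number of visits in }[k,k+1))\le C(r^d/h+G(r))\le C_4\,r^d/h. \tag{4.6}$$

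*Third step: concentration.*

For $1\le k\le n_0$, let $R_k\in[0,1]$ be $h$ times the number of visits in $[k,k+1)$, or $h$ times the number of times in $[k,k+1)$ which are good for a given $q$. The rule restarts at each integer. So in both cases $R_k$ is a fixed functional of the path on $[k-1,k+1]$.

Split the indices into the $H$ residue classes modulo $H$. By (2.3) and the Markov property, the joint law of the $R_k$ in one class is within $Cn_0e^{-H/C}$ of the product law in total variation.

For a sum $R$ of independent variables in $[0,1]$, Chernoff's bounds give $\mathbb P(R\le b/2)\le e^{-b/8}$ if $\mathbb ER\ge b$, and $\mathbb P(R\ge2b)\le e^{-b/3}$ if $\mathbb ER\le b$. In view of (4.5) and (4.6), apply the first with $b=c_0\delta^dr^dn_0/H$ and the second with $b=C_4r^dn_0/H$. Both values are at least $\delta^{-2s}/(CH)$.

Sum over the classes and the cells. Outside an event whose probability is smaller than any power of $\delta$, each cell has at least $m$ good times and there are at most $1+2C_4r^dn_0/h\le C_3\delta^{-p-1}r$ visits. The first step and (4.2) complete the proof. □

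**Remark 4.4.** When $d=2$, the $\log(1/r)$ levels are equally expensive. The probability of losing the particle at each level is kept below a constant times $1/\log(1/r)$, which shortens the steps by a factor $\log\log(1/r)$. Lemma 3.2 shows that this factor is not an artefact of our rule. ♢

### 4.3. The estimator.

We stop the design if it asks for more than $C_3\delta^{-p-1}r$ visits. If this happens, or if some cell has fewer than $m$ hits, we set $\hat F=0$.

Otherwise, let $\tau_1<\dots<\tau_m$ be the first $m$ hits of the cell $q$, and define for $V'\in\mathcal V$

$$\Gamma_q(V')=\frac1m\sum_{i=1}^m\Big(\frac{\tilde Y_{\tau_i+h}-\tilde Y_{\tau_i}}h-a_{V'}(\tilde Z_{\tau_i})\Big).$$

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal V_\delta\subset\mathcal V$ whose forces approximate every force of the class within $\delta^s$, uniformly on $D$. For each cube $Q$, let $\hat V_Q$ minimize $\max_{q\subset Q}|\Gamma_q|$ over $\mathcal V_\delta$. Set $\hat F=-\nabla\hat V_Q$ on $Q$.

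*Proof of Theorem 4.1.* The bounds on the size and the horizon hold by construction. By Lemma 4.3, the event on which we set $\hat F=0$ contributes at most $C\delta^{2s}$ to the risk.

Outside this event, let $V$ be the true potential and $V'\in\mathcal V$. Lemma 4.2 gives, for all $x_0\in q\subset Q$,

$$|\Gamma_q(V)-\Gamma_q(V')-(F'-F)(x_0)|\le\tfrac12\Big(\sup_Q|F'-F|+\delta^s\Big). \tag{4.7}$$

Applied to an element of $\mathcal V_\delta$ which approximates $V$, this shows that

$$\max_{q\subset Q}|\Gamma_q(\hat V_Q)|\le\max_{q\subset Q}|\Gamma_q(V)|+2\delta^s.$$

Applying (4.7) to $\hat V_Q$ and taking the supremum over $x_0$, we deduce

$$\sup_Q|\hat F-F|\le4\max_{q\subset Q}|\Gamma_q(V)|+5\delta^s. \tag{4.8}$$

To bound the right side, extend $\Gamma_q(V)$ to the whole probability space by using the unstopped design and omitting the terms for hits which do not occur. By Gronwall's lemma, $a_V$ is Lipschitz with constant $C$. So replacing $\tilde Y$ by $Y$ changes $\Gamma_q(V)$ by at most $C\Delta/h$.

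After this replacement the summands are

$$h^{-1}\big(Y_{\tau_i+h}-\mathbb E(Y_{\tau_i+h}\mid\mathcal F_{\tau_i})\big).$$

They are martingale differences, because the hits are stopping times and $\tau_{i+1}\ge\tau_i+h$. By (2.1), their second moments are at most $C/h$. With (4.2),

$$\mathbb E|\Gamma_q(V)|^2\le\frac C{mh}+\frac{C\,\mathbb E\Delta^2}{h^2}\le C\delta^{2s}.$$

A cube contains $\kappa^{-d}$ cells, so (4.8) gives the announced risk bound.

For $r=1$, visit all of $\mathcal G$ instead and never stop. This design is predetermined and has size at most $C\delta^{-p-1}$. It visits every good time, so the same proof applies. □

*Proof of Theorem 1.1.* The lower bounds are Theorem 3.3.

For the upper bound in (1.4), take $\delta=C_5\delta_*$ with $C_5\ge1$, so that $\mathcal I(\delta)\ge C_5^p\delta^{-p}$. If $r$ achieves the maximum in (2.4), then

$$T\ge C_5^p\,\delta^{-p}r^{-d},\qquad N\ge C_5^p\,\delta^{-p-1}r.$$

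For a large enough constant $C_5$, the design of Theorem 4.1 is therefore admissible, and its risk is at most $C\delta_*^{2s}$.

For (1.5), use $r=1$ and $\delta=C_5\max(T^{-1/p},N^{-1/(p+1)})$.

Finally, if $T\ge N$, then $Tr_\delta^d\ge Nr_\delta^d/G(r_\delta)=N\delta/r_\delta$. Thus $\mathcal I(\delta)=N\delta/r_\delta$ and $\delta_*\asymp\delta_N$. □

## 5. ADDITIONAL RESULTS AND COMMENTS.

### 5.1. The role of the horizon.

Theorem 1.1 tells exactly when a sequential design is worthwhile.

**Corollary 5.1.** *Assume $\mathcal H$ and let $N,T\to+\infty$. Then $\mathcal R_{\rm seq}(N,T)/\mathcal R_{\rm pre}(N,T)\to0$ if and only if $T/N^{p/(p+1)}\to+\infty$.*

*Proof.* Write $T=uN^{p/(p+1)}$. Along a subsequence on which $u$ is bounded, both risks have order $T^{-2s/p}$. If $u\to+\infty$, each of the three terms of (1.4) is $o(N^{-2s/(p+1)})$. □

For a given resolution $\delta$, Theorem 4.1 describes an exchange between measurements and time. Multiplying the number of measurements by $r<1$ is paid for by multiplying the duration by $r^{-d}$. Theorem 3.3 shows that this exchange is optimal and that it stops at $r=r_\delta$. Beyond that point, additional time does not improve the rate.

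### 5.2. Comparison with existing results.

For smooth coefficients, Cattiaux, León and Prieur (2015) obtain from $n$ predetermined bursts a pointwise central limit theorem for the drift, at rates $n^{-\theta}$ with $\theta$ arbitrarily close to, but below, $1/4$. The exponent of the root mean square error in Theorem 1.1, for $T\ge N$, exceeds $1/4$ when $2s>d+1$ and tends to $1/2$ as $s\to+\infty$. Their damping is an unknown function, however, so neither result contains the other. Within our model, (1.5) applies to every predetermined scheme and every estimator. No choice of bursts or of a regular grid can therefore reach the rate $\delta_N^{2s}$.

Delattre, Gloter and Yoshida (2020) showed, for $d=1$ and a continuous record, that the invariant density is harder to estimate at zero velocity. Their variance bounds involve the time $\delta^{2/3}$ for which a slow particle stays in a window of width $\delta$. Dexheimer and Strauch (2021) extended these bounds to all dimensions and estimated the drift from a continuous record. The same lingering of slow particles is the source of our gain. With a continuous record it costs nothing to find them, so the function $G$ plays no part in those papers.

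The closest work on design is Javeed and Hooker (2017). They choose the observation times of a fully observed diffusion sequentially, by a dynamic program which maximizes the Fisher information for a scalar parameter, and they report numerical gains. Lemmas 3.1 and 3.2 bound the value of the analogous program for a number of parameters which tends to infinity. We know of no earlier result showing that observation times alone can improve an integrated minimax rate over a Hölder ball for a diffusion.

The restrictions in $\mathcal H$ are used. In particular, the estimator needs $c$ and $\sigma$, and the design depends on $s$ and $L$. The velocity is recovered from two very close measurements, which requires exact data. The estimator is not recursive, and we have not studied its computational cost. We make no claim for unknown damping, unknown smoothness or noisy measurements.

## References

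R. Castro, R. Willett and R. Nowak (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.

P. Cattiaux, J. R. León and C. Prieur (2014). Estimation for stochastic damping Hamiltonian systems under partial observation. II. Drift term. *ALEA Lat. Am. J. Probab. Math. Stat.* **11**, p. 359-384.

P. Cattiaux, J. R. León and C. Prieur (2015). Recursive estimation for stochastic damping Hamiltonian systems. *J. Nonparametr. Stat.* **27**, p. 401-424.

F. Delarue and S. Menozzi (2010). Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* **259**, p. 1577-1630.

S. Delattre, A. Gloter and N. Yoshida (2020). Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. arXiv:2001.10423.

N. Dexheimer and C. Strauch (2021). Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190.

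R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, p. 59-79.

M. Hairer and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progr. Probab. **63**, p. 109-117.

A. Javeed and G. Hooker (2017). Timing observations of diffusions. arXiv:1709.00771.

T. Lelièvre, M. Rousset and G. Stoltz (2010). *Free Energy Computations: A Mathematical Perspective.* Imperial College Press.

M. E. Muller (1956). Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.* **27**, p. 569-589.
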